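\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\HH{\mathcal H}
\def\diag{\mathrm{diag}}
\def\ii{\mathrm{i}}

\title{Optimal trend resistant designs with the fewest treatment changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Consider an experiment in which $v$ treatments are compared under a time trend, and in which it is costly to change the treatment. We ask how many changes are needed if the trend is to cause no loss of information. The trend may be polynomial, exponential, or trigonometric with a period longer than the experiment. It has $d$ parameters, including the constant term.

We show that $(v-1)d$ changes suffice for arbitrary treatment proportions, and hence for every system of contrasts and every optimality criterion. The treatments can be applied in a fixed cyclic order. The times of the changes are then unique, and they are given by the zeros of $v$ explicit polynomials. For almost all proportions, we prove that no order of the treatments allows fewer changes. Rounding the times gives exact designs of size $n$ with $(v-1)d$ changes and with $A$- or $D$-efficiency $1-O(n^{-2})$.

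\section{Introduction}\label{sIntro}

When trials are run one after another, a drift in the experimental conditions can be mistaken for a difference between the treatments. The usual protection is to alternate the treatments often. However, each change may require cleaning a vessel, resetting a machine, or waiting for a process to settle. The experimenter would therefore like to keep each treatment for long stretches of time, and still lose nothing to the drift.
\bigskip

The aim of this paper is to determine how few changes this requires. We start from the result of \cite{RH} that a design is optimal if it has the optimal treatment proportions and is balanced with respect to the trend. These proportions depend on the contrasts and on the criterion, and they are often unequal and irrational. For $n$ trials, $v$ treatments and $d$ trend parameters, \cite{RH} obtain by linear programming an optimal approximate design with at most $n+(v-1)d$ support points. Their method does not control the order of the treatments. We will see that the $(v-1)d$ surplus points can be made the only places where the treatment changes.

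The cost of changes under a trend has been studied mostly for factorial plans, by combinatorial constructions (\cite{CosterCheng}) and by numerical search (\cite{Tack}). The closest general results come from the theory of fair division. For equal proportions, the necklace theorem of \cite{Alon} gives a balanced division of the time interval with at most $(v-1)d$ changes, for any continuous regressors. Its proof is topological and provides neither the order nor the times. For arbitrary proportions and $d\ge2$, repeated use of the theorem of \cite{SW} gives $2(v-1)(d-1)$ changes. The case of two treatments belongs to the classical Markov moment problem, see \cite{KN}.

Recently, \cite{KM} applied Alon's theorem to polynomial regressors in quantum control. They computed cyclic divisions into four equal parts numerically, and gave the lower bound of $d$ changes. Partitions with prescribed polynomial moments are also studied by \citet[Section 12]{Ercan}, who determines the optimal degree of the polynomials that define the parts.
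\bigskip

We obtain two main results for polynomial, exponential and trigonometric trends. (i) For \emph{all} proportions, there is a unique balanced division with $(v-1)d$ changes in which the treatments follow the order $1,2,\ldots,v,1,2,\ldots$, and we give it explicitly. For large $d$, this nearly halves the bound above for unequal proportions. For equal proportions, it replaces an existence theorem by a formula. (ii) For \emph{almost all} proportions, every balanced division, in any order, has at least $(v-1)d$ changes. Exceptional proportions do exist, but for them the construction is still within a factor of two of the minimum.

The construction uses three known tools: the exponential transform from the Markov moment problem, simultaneous Pad\'e approximation of power functions (see \cite{Mahler}, \cite{NS}), and sign-change arguments for biorthogonal polynomials (cf.\ \cite{IN}). The new point is that the zeros of all $v$ polynomials of one Pad\'e problem interlace cyclically, and so define a design. The lower bound is proved by an algebraic argument in which the proportions are sent to infinity.

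The remainder of Section \ref{sIntro} describes the setting. Section \ref{sMain} contains the main results, and Section \ref{sExamples} gives examples. In Section \ref{sExact}, we pass to a finite number of trials. All proofs are in the appendix.

\subsection{Notation}

We write $1_v$ for the vector of $v$ ones, $1_A$ for the indicator of a set $A$, $Q^+$ for the Moore--Penrose inverse, and $\preceq$ for the Loewner order. For integers, $i\equiv j$ means congruence modulo $v$. The forward difference of a function $\psi$ is $\Delta\psi(s)=\psi(s+1)-\psi(s)$.

Given positive proportions $w=(w_1,\ldots,w_v)^T$ with sum one, we extend $w_i$ to all integers $i$ with period $v$, and define
$$\lambda_0=0,\qquad \lambda_i-\lambda_{i-1}=w_i\quad(i\in\mathbb Z).$$
Thus $\lambda_{i+v}=\lambda_i+1$, and $\lambda_i-\lambda_j$ is an integer if and only if $i\equiv j$.

\subsection{Statistical Model}

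We have $v\ge2$ treatments and $n$ trials with responses
\begin{equation}\label{eModel}
Y_i=\tau_{u(i)}+h^T(i/n)\theta+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $u(i)$ is the treatment in trial $i$, and the errors are centred and uncorrelated, with a common variance. The components of $h$ form a basis of a $d$-dimensional space $\HH\subset C^1[0,1]$, the \emph{trend}, which contains the constants.

We estimate $Q^T\tau$, where $Q^T1_v=0$, and $Q$ has full column rank and no zero row. The criterion $\Phi$ is an information function (see \cite{puk}) that vanishes on singular matrices. Rank deficient systems are covered as well if the criterion is a function of the eigenvalues: it is enough to replace $Q$ by a matrix $\tilde Q$ of full column rank with $\tilde Q\tilde Q^T=QQ^T$.

A \emph{design} $\xi$ is a probability measure on $\{1,\ldots,v\}\times[0,1]$. Its marginals are the treatment proportions $w$ and a distribution $\alpha$ of times. An \emph{approximate design} for (\ref{eModel}) has $\alpha$ uniform on $\{1/n,\ldots,n/n\}$, and it is \emph{exact} if each of these times carries a single treatment.

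For long experiments, it is natural to let $\alpha$ be the Lebesgue measure. A \emph{schedule with $l$ changes} consists of times $0=t_0<t_1<\cdots<t_{l+1}=1$ and a treatment $u_i$ for each \emph{run} $(t_{i-1},t_i]$, with $u_i\ne u_{i+1}$. If $A_u$ is the union of the runs of treatment $u$, the corresponding design is $\xi(u,dt)=1_{A_u}(t)\,dt$. The schedule is \emph{cyclic} if $u_i\equiv i$ for all $i$.

Let $1,g_1,g_2,\ldots$ be an orthonormal basis of $\HH$ in $L^2(\alpha)$. After eliminating $\theta$, the moment matrix of $\xi$ becomes
\begin{equation}\label{eSchur}
M_\tau(\xi)=\diag(w)-ww^T-BB^T,\qquad B_{uk}=\int g_k(t)\,\xi(u,dt).
\end{equation}
If $Q^T\tau$ is estimable, its information matrix is $N(\xi)=(Q^TM_\tau^-(\xi)Q)^{-1}$; otherwise the criterion value is zero. Without the trend, the information matrix would be $N_Q(w)=(Q^T\diag(w)^{-1}Q)^{-1}$. A design is $\Phi$-optimal if it maximizes $\Phi(N(\xi))$, and proportions are $\Phi$-optimal if they maximize $\Phi(N_Q(w))$. The efficiency of a design is the ratio of its criterion value to the maximum over all designs.

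\section{Optimal Schedules}\label{sMain}

\subsection{Preliminaries}

Following \cite{RH}, we call a design with $w>0$ \emph{balanced} if $B=0$. A schedule is balanced with proportions $w$ if and only if
\begin{equation}\label{eBalance}
\int_{A_u}h(t)\,dt=w_u\int_0^1h(t)\,dt,\qquad u=1,\ldots,v.
\end{equation}
The next proposition restates their conditions of optimality in a form that includes schedules. We say that $\Phi$ is \emph{strictly isotonic} if $\Phi(N)<\Phi(N')$ whenever $N\preceq N'$, $N\neq N'$ and $N'$ is positive definite. Kiefer's criteria $\Phi_p$, $-\infty<p\le0$, have this property.

\begin{proposition}\label{pRH}
A balanced design with $\Phi$-optimal proportions $w$ is $\Phi$-optimal, and its information matrix is $N_Q(w)$. If $Q$ has rank $v-1$ and $\Phi$ is strictly isotonic, there are no other $\Phi$-optimal designs.
\end{proposition}

We therefore study the number
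$$\chi(w)=\text{the least number of changes of a balanced schedule with proportions }w.$$

We say that the trend is \emph{rational} if
\begin{equation}\label{eRational}
\HH=\Big\{\frac{q(x(t))}{\omega(x(t))}\,x'(t):\ q\text{ is a real polynomial of degree less than }d\Big\},
\end{equation}
where $x:(0,1)\to(0,\infty)$ is a bijection with a continuous positive derivative, and $\omega$ is a real polynomial of degree $d+1$ that is positive on $[0,\infty)$. This class includes the common models of a trend.

\begin{proposition}\label{pRational}
The following trends of degree $D\ge1$ are rational.
\begin{enumerate}
\item[(P)] The span of $1,t,\ldots,t^D$. Here $d=D+1$ and
$$x(t)=\frac t{1-t},\qquad \omega(x)=(1+x)^{D+2}.$$
\item[(E)] The span of $1,e^{\kappa t},\ldots,e^{D\kappa t}$, where $\kappa\ne0$ is real. Here $d=D+1$ and
$$x(t)=\frac{e^{\kappa t}-1}{e^\kappa-e^{\kappa t}},\qquad \omega(x)=(1+x)^{D+1}(1+e^\kappa x).$$
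\item[(T)] The span of $1$, $\cos(k\kappa t)$, $\sin(k\kappa t)$, $k=1,\ldots,D$, where $0<\kappa<2\pi$. Here $d=2D+1$ and
$$x(t)=\frac{\sin(\kappa t/2)}{\sin(\kappa(1-t)/2)},\qquad \omega(x)=\big(1+2x\cos(\kappa/2)+x^2\big)^{D+1}.$$
\end{enumerate}
\end{proposition}

\subsection{Cyclic Schedules}

Fix $w>0$ and put $m=(v-1)d$. For $j=1,\ldots,v$, let $m_j$ be the number of $i\in\{1,\ldots,m\}$ with $i\equiv j$, and let
$$S_j=\{\lambda_j-\lambda_k:\ -d<k\le0,\ k\not\equiv j\}.$$
The $vd$ integers $1-d,\ldots,m$ contain $d$ members of each residue class, so $S_j$ has $m_j$ elements.

\begin{theorem}\label{tCyclic}
Let the trend be rational and let $w>0$. There is exactly one cyclic schedule with at most $(v-1)d$ changes that is balanced with proportions $w$, and it has exactly $(v-1)d$ changes. The times at which it leaves treatment $j$ are the solutions of $P_j(x(t))=0$, where $P_j$ is the unique monic polynomial of degree $m_j$ such that
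\begin{equation}\label{eOrth}
\int_0^\infty P_j(x)\,\frac{x^{s-1}}{\omega(x)}\,dx=0\qquad\text{for all }s\in S_j.
\end{equation}
In particular, for every $Q$ and $\Phi$ there is a $\Phi$-optimal schedule with $(v-1)d$ changes.
\end{theorem}

By relabelling, the treatments may be cycled in any order that the experimenter prefers. The theorem reduces the $(v-1)d$ nonlinear balance equations to $v$ separate linear systems of size at most $d$, whose entries are finite sums of residues, see (\ref{eResidue}). For a polynomial trend, these systems can be solved in closed form.

\begin{proposition}\label{pFormula}
For the trend (P), let $\psi(s)=\prod_{k=0}^{D}(s-\lambda_{-k})$. The schedule of Theorem \ref{tCyclic} leaves treatment $j$ exactly at the zeros in $(0,1)$ of
\begin{equation}\label{eFormula}
R_j(t)=\sum_{k=0}^{D+1}(-t)^k\,\Delta^k\psi(\lambda_j).
\end{equation}
\end{proposition}

\subsection{The Least Number of Changes}

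We now allow any order of the treatments. A count of sign changes gives the following bound, which exceeds $(v-1)d/2$.

\begin{proposition}\label{pLower}
For a rational trend and any $w>0$,
$$\chi(w)\ge d+(v-2)\Big\lceil\frac{d+1}2\Big\rceil.$$
Hence, if $v=2$ or $d\le2$, then $\chi(w)=(v-1)d$ for all $w>0$.
\end{proposition}

The system (\ref{eBalance}) amounts to $(v-1)d$ equations, but this alone does not imply that as many changes are needed. Indeed, Example \ref{exTrig} gives a trend for which about half as many suffice for every $w$. The next theorem shows that this does not happen for the trends of Proposition \ref{pRational}.

\begin{theorem}\label{tGeneric}
For each of the trends (P), (E), (T), there is a non-zero real analytic function $\Gamma$ on $\mathbb R^{v-1}$ such that
$$\chi(w)=(v-1)d\qquad\text{whenever }w>0\text{ and }\Gamma(w_1,\ldots,w_{v-1})\ne0.$$
Thus the equality holds on an open dense set of proportions of full measure. For (P), the function $\Gamma$ can be taken to be a polynomial with rational coefficients.
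\end{theorem}

\begin{corollary}\label{cOpt}
Let the trend be (P), (E) or (T). For almost every $v\times(v-1)$ matrix of contrasts $Q$, the least number of changes of an $A$-optimal schedule is $(v-1)d$.
\end{corollary}

Example \ref{exException} shows that some proportions must be excluded in Theorem \ref{tGeneric}. We do not determine which. In particular, for equal proportions and $v,d\ge3$, we prove minimality only among cyclic schedules. If $Q$ has rank less than $v-1$, Theorem \ref{tCyclic} still gives an optimal schedule. However, balance is then not necessary for optimality, and fewer changes may suffice.

\section{Examples}\label{sExamples}

\subsection{Polynomial Trends}

For $v=2$ and equal proportions, uniqueness identifies our schedule with the classical one, $t_i=\sin^2\big(i\pi/(2d+2)\big)$, known in physics as the sequence of \cite{Uhrig}. For $v=4$ and equal proportions, (\ref{eFormula}) solves, for every degree, the equations that \cite{KM} solved numerically for their alternating single-qubit pulse pattern. For instance, $D=1$ gives the six times $(7\pm\sqrt{33})/16$, $(9\pm\sqrt{33})/16$, $3/8$ and $5/8$.

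\begin{example}\label{exControl}
Two treatments are compared with a control under a quadratic trend, with proportions $w=(1-2\beta,\beta,\beta)^T$. Then $\psi(s)=s(s+\beta)(s+2\beta)$, and each $R_j$ is $1-t$ times a quadratic. The order is $1231231$, and the changes occur at
$$t_{1,4}=\frac{1-\beta\mp a}2,\qquad t_{2,5}=\frac{1\mp b}2,\qquad t_{3,6}=\frac{1+\beta\mp a}2,$$
where $a=\sqrt{(1-\beta^2)/3}$ and $b=\sqrt{(1+2\beta^2)/3}$. The values $\beta=1/3$, $1-1/\sqrt2$ and $1/4$ give a $D$-, $A$- and $E$-optimal schedule, respectively. \qed
\end{example}

\begin{example}\label{exException}
Let $\beta=1/7$ in Example \ref{exControl}. The first two runs of treatment $1$ are then $(0,1/7]$ and $(2/7,5/7]$.

Next, apply (\ref{eFormula}) with $v=2$, $D=2$ and $w_1=\gamma$. It shows that the set $(0,r_1]\cup(r_2,r_3]$ carries the fraction $\gamma$ of the integral of every quadratic, where $r_2=(2-\gamma)/3$ and $r_1<r_3$ are the zeros of $6t^2-4(1+\gamma)t+\gamma(1+\gamma)$. For $\gamma=(13-\sqrt{129})/14$, we get $r_1\approx0.031$, $r_2\approx0.628$ and $r_3=5/7$.

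We may therefore transfer this set from treatment $1$ to a new treatment $4$. The resulting schedule has the order $412314231$ and is balanced with $w=(5/7-\gamma,1/7,1/7,\gamma)^T$. It has $8$ changes, whereas $(v-1)d=9$. \qed
\end{example}

\subsection{Trigonometric Trends}

\begin{example}\label{exTrig}
Consider the trend (T) with the excluded value $\kappa=2\pi$, so that the experiment covers exactly one period. Divide $[0,1]$ into $D+1$ equal parts, and in each of them apply the treatments $1,\ldots,v$ in the proportions $w$. Each $1_{A_u}$ has period $1/(D+1)$, so the schedule is balanced; this is the replication used by \citet[Proposition 4]{RH}. It has $v(D+1)-1$ changes.

By Theorem \ref{tGeneric}, for any $\kappa<2\pi$, almost all $w$ require $(v-1)(2D+1)$ changes. Thus, if exact balance is demanded, stopping short of a full period costs at least $(v-2)D$ additional changes. \qed
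\end{example}

\section{Exact Designs with Few Changes}\label{sExact}

A schedule gives designs for (\ref{eModel}) in two ways. Its \emph{discretization} is the approximate design whose weight at $(u,i/n)$ is the length of $A_u\cap((i-1)/n,i/n]$. Its \emph{rounding} is the exact design obtained by moving each change to a nearest multiple of $1/n$ and then discretizing. Let $\mathcal P_n$ be the polytope of balanced approximate designs with proportions $w$, which is the feasible set of the linear program of \cite{RH}.

\begin{theorem}\label{tExact}
Fix a rational trend, $Q$, $\Phi$ and $\Phi$-optimal proportions $w$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For all large $n$, some vertex of $\mathcal P_n$ is the discretization of a cyclic schedule with $(v-1)d$ changes. Its times differ from those of Theorem \ref{tCyclic} by $O(n^{-1})$.
\item[(ii)] The rounding of the schedule of Theorem \ref{tCyclic} has at most $(v-1)d$ changes and efficiency $1-O(n^{-1})$. If $\Phi$ is twice continuously differentiable on positive definite matrices, the efficiency is $1-O(n^{-2})$.
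\item[(iii)] Let $Q$ have rank $v-1$, let $\Phi$ be strictly isotonic, and let $\chi=(v-1)d$ at all $\Phi$-optimal proportions. Then there is $\delta>0$ such that, for all large $n$, every exact design with fewer than $(v-1)d$ changes has efficiency at most $1-\delta$.
\end{enumerate}
\end{theorem}

The vertex in (i) is a $\Phi$-optimal approximate design that splits a trial between two treatments only at a change. By (ii) and (iii), $(v-1)d$ is typically the exact number of changes required for the efficiency to tend to one.

\begin{example}
One of the cases in Example 3 of \cite{RH} is the $A$-optimal comparison of two treatments with a control, for a quadratic trend and $n=120$. By Example \ref{exControl}, the numbers $120\,t_i$ are approximately $9.305$, $22.505$, $44.452$, $75.548$, $97.495$ and $110.695$. Rounding gives the design
$$1^{9}\,2^{14}\,3^{21}\,1^{32}\,2^{21}\,3^{14}\,1^{9},$$
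where the exponents are the lengths of the runs. It has six changes and efficiency $0.999$. \qed
\end{example}

\section*{Appendix}

\paragraph{Proof of Proposition \ref{pRH}\\}
Let $C=\diag(w)-ww^T$ with $w>0$. The column space of $C$ is $1_v^\perp$, and $\diag(w)^{-1}$ is a generalized inverse of $C$. By (\ref{eSchur}), $M_\tau(\xi)\preceq C$. Hence $N(\xi)\preceq N_Q(w)$, with equality if $B=0$. If some $w_u=0$, then $Q^T\tau$ is not estimable. This proves the first claim.

If $Q$ has rank $v-1$, its column space is $1_v^\perp$, which contains the columns of $M_\tau(\xi)$ and of $B$. Therefore
\begin{equation}\label{eLinear}
N(\xi)=Q^+M_\tau(\xi)(Q^+)^T=N_Q(w)-(Q^+B)(Q^+B)^T,
\end{equation}
and $Q^+B=0$ only if $B=0$. The second claim follows. \qed

\paragraph{Proof of Proposition \ref{pRational}\\}
Both sides of (\ref{eRational}) have dimension $d$, so one inclusion suffices, and we may check it over $\mathbb C$. In the three cases, with $\rho=e^{\ii\kappa/2}$,
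$$t=\frac x{1+x},\qquad e^{\kappa t}=\frac{1+e^\kappa x}{1+x},\qquad e^{\ii\kappa t}=\frac{1+\rho x}{1+\bar\rho x}.$$
Hence $dt/dx$ is a positive multiple of $(1+x)^{-2}$, of $(1+x)^{-1}(1+e^\kappa x)^{-1}$, and of $|1+\rho x|^{-2}$, respectively. It follows that $t^k\,dt$, $e^{k\kappa t}dt$ and $e^{\ii k\kappa t}dt$ are constant multiples of $q(x)\,dx/\omega(x)$, where $q$ is
$$x^k(1+x)^{D-k},\qquad(1+e^\kappa x)^k(1+x)^{D-k},\qquad(1+\rho x)^{D+k}(1+\bar\rho x)^{D-k},$$
respectively. Each of these polynomials has degree $d-1$. \qed
\bigskip

In the next three lemmas, the trend is rational. Let $U=\mathbb C\setminus(-\infty,0]$, with the principal branches of powers and logarithms, and let $\Omega(y)=\omega(-y)$. All $d+1$ zeros of $\Omega$ lie in $U$. For $f,g$ holomorphic on $U$, we write $f\sim g$ if $(f-g)/\Omega$ is holomorphic on $U$. This relation consists of $d+1$ linear conditions.

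By partial fractions, the functions $q/\omega$ with complex $q$ of degree less than $d$ form the span of
\begin{equation}\label{ePF}
\frac1{x+y}-\frac1{x+y'}\qquad\text{and}\qquad\frac1{(x+y)^{r+1}},
\end{equation}
where $y,y'$ are zeros of $\Omega$, and $r\ge1$ is less than the multiplicity of $y$.

\begin{lemma}\label{lTransform}
Consider a cyclic schedule with changes $t_1<\cdots<t_l$. Put $x_i=x(t_i)$ and
$$F_j(y)=y^{\lambda_j}\prod_{1\le i\le l,\ i\equiv j}(y+x_i),\qquad j=1,\ldots,v.$$
The schedule is balanced with proportions $w$ if and only if $c_1F_1\sim\cdots\sim c_vF_v$ for some non-zero constants $c_1,\ldots,c_v$.
\end{lemma}

\begin{proof}
For $y\in U$, define
$$L_u(y)=\int_0^\infty\big(1_{x(A_u)}(x)-w_u\big)\Big(\frac1{x+y}-\frac1{x+1}\Big)dx.$$
By (\ref{eRational}), condition (\ref{eBalance}) for treatment $u$ says that $1_{x(A_u)}-w_u$ is orthogonal to the functions (\ref{ePF}). This is equivalent to $L_u\sim\text{const}$.

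In turn, $L_u\sim\text{const}$ is equivalent to $e^{L_u}\sim\text{const}$. Indeed, the two relations impose the same conditions on the derivatives. For the values, the exponential is injective on the range of $L_u$, because
$$|\mathrm{Im}\,L_u(y)|\le\int_0^\infty\Big|\mathrm{Im}\,\frac1{x+y}\Big|\,dx=|\arg y|<\pi.$$

Up to a constant, the integral of $(x+y)^{-1}-(x+1)^{-1}$ over $(a,b)$ is $\log(y+b)-\log(y+a)$, where the first term is omitted if $b=\infty$. Therefore $e^{L_u}$ is a non-zero multiple of $F_u/F_{u-1}$, where $F_0=F_v$. For $u=1$, the endpoint $x=0$ supplies the factor $y^{-1}=y^{-\lambda_v}$. Since no $F_j$ vanishes in $U$, the lemma follows.
\end{proof}

For a polynomial $P$, write $\widehat P(s)=\int_0^\infty P(x)x^{s-1}\omega(x)^{-1}dx$. The integral converges if $0<s<d+1-\deg P$. Call a finite set $S\subset[0,\infty)$ \emph{admissible} if $s+|S|<d+1$ for all $s\in S$.

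We use Descartes' rule of signs for real exponents in the following form. Given $r+1$ distinct exponents and $r$ distinct positive points, some non-zero combination of the corresponding powers of $x$ vanishes at these points. These zeros are simple, there are no other positive zeros, and the coefficients are non-zero and alternate in sign. Consequently:
\begin{equation}\label{eSignChanges}
\begin{array}{c}
\text{if $P\ne0$ is real and $\widehat P$ vanishes at $r$ distinct points,}\\
\text{then $P$ changes sign at least $r$ times in $(0,\infty)$.}
\end{array}
\end{equation}
Otherwise, a combination of the $r$ powers would change sign exactly where $P$ does, and it could not be orthogonal to $P$.

Let $S$ be admissible and $0\notin S$. By (\ref{eSignChanges}), there is a unique monic polynomial $P_S$ of degree $|S|$ with $\widehat P_S=0$ on $S$, and its zeros are positive and simple. Every complex polynomial $P$ of degree at most $|S|$ with $\widehat P=0$ on $S$ is a multiple of $P_S$. For an admissible $S=\{0\}\cup T$ with $0\notin T$, we define $P_S(x)=xP_{T+1}(x)$, so that $\widehat P_S=0$ on $T$. In both cases, we denote the zeros of $P_S$ by $\zeta_1(S)<\zeta_2(S)<\cdots$.

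\begin{lemma}\label{lMonotone}
Let $S=\{s_1<\cdots<s_a\}$ and $S'=\{s'_1<\cdots<s'_b\}$ be admissible, with $b\le a$ and $s_r<s'_r$ for $r\le b$. Then $\zeta_r(S)<\zeta_r(S')$ for $r\le b$.
\end{lemma}

\begin{proof}
First, for any admissible $S$ and any $s\notin S$ with $0<s<d+1-|S|$,
\begin{equation}\label{eSign}
\widehat P_S(s)\prod_{\sigma\in S}(s-\sigma)>0.
\end{equation}
If $0\notin S$, take $\varphi(x)=x^s+\sum_{\sigma\in S}a_\sigma x^\sigma$ that vanishes at the zeros of $P_S$. Then $\widehat P_S(s)=\int_0^\infty\varphi P_S/(x\omega)\,dx$. The product $\varphi P_S$ has a constant sign, namely that of the coefficient of the highest power in $\varphi$. By alternation, this sign is $(-1)^{|\{\sigma\in S:\,\sigma>s\}|}$, which gives (\ref{eSign}). If $S=\{0\}\cup T$, use $\widehat P_S(s)=\widehat P_{T+1}(s+1)$.

Now let $S=T\cup\{s\}$ be admissible, where $s\notin T$ and $0\notin T$. We examine the effect of deleting $s$ and of increasing it.

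By (\ref{eSignChanges}), each non-zero real combination of $P_S$ and $P_T$ has at least $|S|-1$ sign changes. Its degree is at most $|S|$, so it has no multiple real zero. Hence the Wronskian $P_S'P_T-P_SP_T'$ has no real zero. It is monic, and therefore positive. Thus
\begin{equation}\label{ePick}
\frac{P_T(x)}{P_S(x)}=\sum_r\frac{\gamma_r}{x-\zeta_r(S)}\qquad\text{with all }\gamma_r>0.
\end{equation}
This function decreases from $+\infty$ to $-\infty$ between consecutive poles, and from $+\infty$ to $0$ after the last pole. In particular, $\zeta_r(S)<\zeta_r(T)$ for $r\le|T|$.

If $\tilde S=T\cup\{\tilde s\}$ is admissible, with $\tilde s>s$ and $\tilde s\notin T$, then $P_{\tilde S}=P_S-cP_T$, where $c=\widehat P_S(\tilde s)/\widehat P_T(\tilde s)$. By (\ref{eSign}), $c>0$. The zeros of $P_{\tilde S}$ are the points at which (\ref{ePick}) equals $1/c$. Hence $\zeta_r(S)<\zeta_r(\tilde S)$ for all $r$.

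Finally, we pass from $S$ to $S'$ by such steps. If $s_1=0$, first increase it slightly. Then delete the $a-b$ largest elements, and increase $s_r$ to $s'_r$ for $r=b,b-1,\ldots,1$. All the intermediate sets are admissible.
\end{proof}

Note that $j+vm_j\le m+v=-d+v(d+1)$, and so $\lambda_j+m_j\le\lambda_{-d}+d+1$. Hence
\begin{equation}\label{eRange}
0<\lambda_j-\lambda_k<d+1-m_j\qquad(1\le j\le v,\ -d<k\le0).
\end{equation}
In particular, $S_j$ is admissible, and (\ref{eOrth}) defines $P_j=P_{S_j}$.

\begin{lemma}\label{lPade}
Let $V$ be the space of tuples $(E_1,\ldots,E_v)$ of complex polynomials such that $\deg E_j\le m_j$ and $y^{\lambda_1}E_1\sim\cdots\sim y^{\lambda_v}E_v$. Then $V$ has dimension one, and its non-zero elements have the form $E_j(y)=c_jP_j(-y)$ with all $c_j\ne0$.
\end{lemma}

\begin{proof}
There are $m+v$ coefficients and $(v-1)(d+1)=m+v-1$ linear conditions, so $V\ne\{0\}$. Take a non-zero element of $V$. Fix $k$ with $-d<k\le0$, and put $s=\lambda_j-\lambda_k$. We integrate $y^{s-1}E_j(y)/\Omega(y)$ along a keyhole contour around $(-\infty,0]$. By (\ref{eRange}), the contributions of both circles tend to zero, and we obtain
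\begin{equation}\label{eResidue}
\sum_{\Omega(y)=0}\mathrm{Res}\,\frac{y^{s-1}E_j(y)}{\Omega(y)}=-\frac{\sin\pi s}\pi\int_0^\infty E_j(-x)\,\frac{x^{s-1}}{\omega(x)}\,dx.
\end{equation}
Since $y^{s-1}E_j=y^{-\lambda_k-1}\cdot y^{\lambda_j}E_j$, the left-hand side does not depend on $j$. For $j\equiv k$, the number $s$ is an integer, and the right-hand side is zero. For $j\not\equiv k$, we have $\sin\pi s\ne0$, so the integral must vanish.

Thus $E_j(-x)$ satisfies (\ref{eOrth}), and $E_j(y)=c_jP_j(-y)$. If $c_j\neq0$, then $y^{\lambda_j}E_j$ has no zero in $U$, so $y^{\lambda_j}E_j\not\sim0$. Hence no $c_i$ is zero. It follows that the linear map $V\to\mathbb C$ given by $c_1$ is injective.
\end{proof}

\paragraph{Proof of Theorem \ref{tCyclic}\\}
Define $x_1,\ldots,x_m$ by $x_{j+v(r-1)}=\zeta_r(S_j)$ for $1\le j\le v$ and $1\le r\le m_j$. We claim that $0<x_1<\cdots<x_m$.

For $j=0,\ldots,v$, let
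$$K_j=\{0,-1,-2,\ldots\}\setminus\{j-v,j-2v,\ldots\}.$$
For $j\ge1$, we have $S_j=\{\lambda_j-\lambda_k:k\in K_j,\ k>-d\}$. Define $S_0$ by the same formula. Then $S_0=\{0\}\cup(S_v-1)$ is admissible and $P_{S_0}=xP_v$. With $x_0=0$, the relation $x_{j+v(r-1)}=\zeta_r(S_j)$ therefore holds also for $j=0$.

Let $0\le j<v$. The set $K_{j+1}$ arises from $K_j$ by lowering each of the elements $j+1-v,\ j+1-2v,\ldots$ by one, which preserves the order. So the $r$-th largest element of $K_{j+1}$ is at most the $r$-th largest element of $K_j$. It follows that $|S_{j+1}|\le|S_j|$. Since $\lambda_j<\lambda_{j+1}$, it also follows that the $r$-th smallest element of $S_{j+1}$ exceeds that of $S_j$. Lemma \ref{lMonotone} gives $\zeta_r(S_j)<\zeta_r(S_{j+1})$ for $r\le m_{j+1}$, which is the claim.

Hence the times $t_i$ with $x(t_i)=x_i$ define a cyclic schedule with $m$ changes. By Lemmas \ref{lPade} and \ref{lTransform}, it is balanced with proportions $w$.

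Conversely, take a cyclic schedule with $l\le m$ changes that is balanced with proportions $w$. By Lemma \ref{lTransform}, the polynomials $c_jy^{-\lambda_j}F_j$ form a non-zero element of $V$. By Lemma \ref{lPade}, $l=m$ and the times are those above. The last statement of the theorem follows from Proposition \ref{pRH}. \qed

\paragraph{Proof of Proposition \ref{pFormula}\\}
Here $\Omega(y)=(1-y)^{d+1}$. Put
$$H_j(y)=\psi\Big(y\frac d{dy}\Big)\frac{y^{\lambda_j}}{1-y},\qquad E_j(y)=y^{-\lambda_j}\Omega(y)H_j(y).$$
The function $(y^{\lambda_i}-y^{\lambda_j})/(1-y)$ is holomorphic on $U$, and so is $H_i-H_j$. That is, $y^{\lambda_i}E_i\sim y^{\lambda_j}E_j$.

For $0<y<1$, Newton's formula $\psi(\lambda+r)=\sum_k\binom rk\Delta^k\psi(\lambda)$ gives
$$H_j(y)=\sum_{r\ge0}\psi(\lambda_j+r)y^{\lambda_j+r}=y^{\lambda_j}\sum_{k=0}^d\Delta^k\psi(\lambda_j)\frac{y^k}{(1-y)^{k+1}}.$$
Thus $E_j(y)=(1-y)^dR_j\big(y/(y-1)\big)$ is a polynomial, and $E_j(0)=\psi(\lambda_j)>0$.

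For $y>1$, we have instead $H_j(y)=-\sum_{r\ge1}\psi(\lambda_{j-rv})y^{\lambda_j-r}$. The terms with $j-rv>-d$ vanish, and there are $d-m_j$ of them. Hence $\deg E_j\le m_j$.

By Lemma \ref{lPade}, $P_j(x)$ is a non-zero multiple of $E_j(-x)=(1+x)^dR_j\big(x/(1+x)\big)$. Since $x/(1+x)=t$, the result follows. \qed

\paragraph{Proof of Proposition \ref{pLower}\\}
In a balanced schedule, $f=1_{A_u}/w_u-1_{A_{u'}}/w_{u'}$ is orthogonal to $\HH$ for all $u\ne u'$. Suppose that $u$ and $u'$ together have at most $d$ runs. Then at most $d-1$ points separate the positive part of $f$ from its negative part. By (\ref{eRational}), some element of $\HH$ has simple zeros at these points and no other zeros in $(0,1)$. It is not orthogonal to $f$, a contradiction.

So the two treatments with the fewest runs have at least $d+1$ runs together, and each of the others has at least $\lceil(d+1)/2\rceil$. The number of changes is one less than the number of runs. \qed

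\paragraph{Proof of Theorem \ref{tGeneric}\\}
Theorem \ref{tCyclic} gives $\chi(w)\le(v-1)d$. There are finitely many orders $u_1,\ldots,u_{l+1}$ with $l<(v-1)d$. It suffices to find, for each order, a non-zero function of the stated kind that vanishes whenever a schedule with this order is balanced; we then take the product. Fix an order. In this proof, $w$ stands for $(w_1,\ldots,w_{v-1})^T$, the vectors $e_1,\ldots,e_{v-1}$ are the unit vectors of length $v-1$, and $e_v=0$. Put $a_i=e_{u_i}-e_{u_{i+1}}$.

\emph{Step 1: algebraic form of the balance conditions.} For (P), let $z(t)=t$ and $I=\{1,\ldots,D+1\}$. For (E), let $\eta=\kappa$ and $I=\{0,\ldots,D\}$. For (T), let $\eta=\ii\kappa$ and $I=\{-D,\ldots,D\}$. In the last two cases, let $z(t)=e^{\eta t}$. In all cases, $|I|=d$.

For $k\in I\setminus\{0\}$, the derivative of $z(t)^k$ lies in the complex span of $\HH$. So in a balanced schedule, the non-zero numbers $z_i=z(t_i)$ satisfy
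\begin{equation}\label{eAlg1}
\sum_{i=1}^la_iz_i^k=\mu_kw+f_k,\qquad k\in I\setminus\{0\},
\end{equation}
where $\mu_k=z(1)^k-z(0)^k$ and $f_k=z(0)^ke_{u_1}-z(1)^ke_{u_{l+1}}$. Note that $\mu_1\ne0$, and for (T) also $\mu_{-1}\ne0$, because $0<\kappa<2\pi$. For (E) and (T), exponentiating $\sum_ia_it_i=w-e_{u_{l+1}}$ gives, in addition,
\begin{equation}\label{eAlg2}
\prod_{i=1}^lz_i^{a_{iu}}=f_{0u}W_u,\qquad u=1,\ldots,v-1,
\end{equation}
where $W_u=e^{\eta w_u}$ and the $f_{0u}$ are non-zero constants.

We now regard $w$ and $W$ as independent indeterminates. We will show that the system has no solution with non-zero $z_i$ in an algebraically closed field $\mathbb K\supset\mathbb C(w,W)$. By the Nullstellensatz, the equations then generate the unit ideal of $\mathbb C(w,W)[z_1^{\pm1},\ldots,z_l^{\pm1}]$. Clearing denominators gives a non-zero polynomial $G(w,W)$ that vanishes at all complex $(w,W)$ for which a solution with non-zero $z_i$ exists.

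For (P), $W$ does not occur and the equations have rational coefficients, so we may take $G\in\mathbb Q[w]$. For (E) and (T), the entire function $G(w,e^{\eta w_1},\ldots,e^{\eta w_{v-1}})$ is not identically zero, since distinct exponentials are linearly independent over the polynomials. Its squared modulus on $\mathbb R^{v-1}$ is the required function.

\emph{Step 2: the field.} Let $\mathbb F$ be an algebraic closure of $\mathbb C(b,W)$, where $b_1,\ldots,b_{v-1}$ are new indeterminates. Let $\mathbb K$ be the field of Puiseux series in $\epsilon$ over $\mathbb F$, which is algebraically closed. It carries the non-archimedean absolute value $|f|=2^{-\mathrm{ord}f}$, which equals $1$ at all non-zero complex numbers. For vectors, we use the maximum norm. We embed $\mathbb C(w,W)$ in $\mathbb K$ by $w_u=b_u/\epsilon$.

The derivations $\partial/\partial b_u$ and $\partial/\partial W_u$ extend to $\mathbb F$, and then coefficientwise to $\mathbb K$, where they do not increase absolute values. Suppose that non-zero $z_1,\ldots,z_l\in\mathbb K$ solve the system. Applying $\epsilon\,\partial/\partial b_u$ to (\ref{eAlg1}) gives
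\begin{equation}\label{eDeriv}
\sum_{i=1}^l\rho_{iu}\,a_iz_i^k=\frac{\mu_k}k\,e_u\quad(k\in I\setminus\{0\}),\qquad\text{where }\rho_{iu}=\frac\epsilon{z_i}\frac{\partial z_i}{\partial b_u},\quad|\rho_{iu}|<1.
\end{equation}

\emph{Step 3: the contradiction.} Since $l<(v-1)|I|$, there is a non-zero $p(z)=\sum_{k\in I}p_kz^k$ with $p_k\in\mathbb K^{v-1}$ such that
$$a_i^Tp(z_i)=0,\qquad i=1,\ldots,l.$$
Normalize it so that $\max_k|p_k|=1$. For $r\ge0$, let $p^{[r]}(z)=\sum_{k>r}p_kz^{k-r}$. Then $|a_i^Tp^{[r]}(z_i)|\le1$ for every $i$. This is clear if $|z_i|\le1$. If $|z_i|>1$, it follows from $a_i^Tp^{[r]}(z_i)=-\sum_{k\le r}a_i^Tp_kz_i^{k-r}$.

All exponents in $p^{[r]}$ belong to $I\setminus\{0\}$. Therefore (\ref{eDeriv}) yields, for each $u$,
$$\Big|\sum_{k>r}\frac{\mu_{k-r}}{k-r}\,p_{ku}\Big|=\Big|\sum_{i=1}^l\rho_{iu}\,a_i^Tp^{[r]}(z_i)\Big|<1.$$
The coefficient of $p_{r+1,u}$ on the left is $\mu_1\ne0$. By downward induction on $r$, we get $|p_k|<1$ for all $k>0$. For (T), the same argument with $\sum_{k<-r}p_kz^{k+r}$ and $\mu_{-1}$ gives $|p_k|<1$ for all $k<0$.

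For (E) and (T), it remains to consider $p_0$. Apply $W_u\,\partial/\partial W_u$ to (\ref{eAlg1}) and (\ref{eAlg2}), and put $\rho'_{iu}=W_uz_i^{-1}\partial z_i/\partial W_u$. We find that $\sum_i\rho'_{iu}a_iz_i^k$ equals $0$ for $k\in I\setminus\{0\}$ and $e_u$ for $k=0$. Hence $p_{0u}=\sum_i\rho'_{iu}\,a_i^Tp(z_i)=0$.

In all three cases, $\max_k|p_k|<1$, which contradicts the normalization. \qed

\paragraph{Proof of Corollary \ref{cOpt}\\}
The $A$-criterion minimizes $\sum_u\|q_u\|^2/w_u$, where $q_u$ are the rows of $Q$. So the optimal proportions $w(Q)$ are unique and proportional to $\|q_u\|$. Almost every $Q$ has rank $v-1$ and no zero row, and then the required number is $\chi(w(Q))$ by Proposition \ref{pRH}. For $v=2$, apply Proposition \ref{pLower}.

For $v\ge3$, the matrices with no zero row form a connected open subset of $\{Q:Q^T1_v=0\}$, on which $w(Q)$ is real analytic. Its range contains all $w>0$ with $\max_uw_u<1/2$, since these are the side lengths of closed polygons in the plane. Hence the analytic function $\Gamma(w(Q))$ is not identically zero, and its zeros form a null set. \qed

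\paragraph{Proof of Theorem \ref{tExact}\\}
(i) For a cyclic schedule with changes $t=(t_1,\ldots,t_m)$, let $\Psi(t)\in\mathbb R^m$ consist of the vectors $\int_{A_u}h-w_u\int_0^1h$, $u<v$. Let $t^*$ be the zero of $\Psi$ given by Theorem \ref{tCyclic}, and let $J$ be the Jacobian matrix of $\Psi$ at $t^*$.

We first show that $J$ is non-singular. If $J\nu=0$, then $\sum_{i\equiv j}\nu_ih(t_i^*)$ does not depend on $j$. Put
$$\varphi_j(y)=\sum_{i\equiv j}\frac{\nu_i\,x'(t_i^*)}{y+x(t_i^*)}.$$
By (\ref{eRational}) and (\ref{ePF}), $\varphi_j-\varphi_1\sim\gamma_j$ for some constants $\gamma_j$. If $(E_j)$ spans $V$, then the functions $(\varphi_j-\gamma_j)E_j$ are polynomials, and they also form an element of $V$. By Lemma \ref{lPade}, each $\varphi_j$ is constant, so $\nu=0$.

Let $h_n(t)=h(\lceil nt\rceil/n)$, and define $\Psi_n$ in the same way as $\Psi$, with $h_n$ in place of $h$. The discretization of the schedule lies in $\mathcal P_n$ if and only if $\Psi_n(t)=0$. Since $h_n-h=O(n^{-1})$ uniformly, both the values and the Lipschitz constant of $\Psi_n-\Psi$ are $O(n^{-1})$. For large $n$, the map $t\mapsto t-J^{-1}\Psi_n(t)$ therefore sends a fixed small closed ball about $t^*$ into itself, with Lipschitz constant at most $1/2$. Its fixed point is a zero of $\Psi_n$ at distance $O(n^{-1})$ from $t^*$.

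For large $n$, the changes of this schedule fall in distinct trials. Take any element of $\mathcal P_n$ whose support lies in that of the discretization. It differs from the discretization only by transfers of mass $\nu_i$ between the two treatments at the $i$-th change. Balance gives $J_n\nu=0$, where $J_n$ is obtained from $J$ by replacing $h(t_i^*)$ with $h_n(t_i)$. Since $J_n\to J$, we get $\nu=0$ for large $n$. Thus the discretization is a vertex.

(ii) The rounding $\xi_n$ has proportions $w^{(n)}=w+O(n^{-1})$, and $\Psi_n=O(n^{-1})$ at its times. The discrete Gram matrices of $h$ converge to a non-singular matrix, so the functions $g_k$ in (\ref{eSchur}) have bounded coordinates in the basis $h$. They have discrete mean zero, and hence $B=O(n^{-1})$. The matrix $\diag(w)-ww^T$ is positive definite on $1_v^\perp$, so (\ref{eSchur}) gives
$$N(\xi_n)=N_Q(w^{(n)})+O(n^{-2}).$$
Being concave, $\Phi$ is Lipschitz near $N_Q(w)$, which proves the first bound. If $\Phi$ is twice continuously differentiable, then $\Phi(N_Q(w^{(n)}))=\Phi(N_Q(w))-O(n^{-2})$, because $w$ is an interior maximum on the simplex. This proves the second bound.

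(iii) Otherwise, there are exact designs with $n\to\infty$, with fewer than $m$ changes, and with efficiencies tending to one. Along a subsequence, the order of the runs is fixed and the times of the changes converge. After removing empty runs and merging equal neighbours, the limit is a schedule $\xi$ with fewer than $m$ changes. The limiting Gram matrix of $h$ is non-singular, so the matrices $M_\tau$ converge to $M_\tau(\xi)$. By the first equality in (\ref{eLinear}) and the upper semicontinuity of $\Phi$, the schedule $\xi$ is $\Phi$-optimal. By Proposition \ref{pRH}, it is balanced with $\Phi$-optimal proportions, which contradicts the assumption on $\chi$. \qed

\end{document}
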